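# Adversarial Training with Finitely Many Generated Samples: The Exact Limits of Pseudo-Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing (2023) analyzes two-stage adversarial training in high-dimensional linear regression with infinitely many pseudo-labeled samples, and leaves the finite case open. We determine how far this method can be improved with $n_2$ generated samples when the pseudo-labels may be chosen in any way. In dimension $d$, about $2.594\,d$ suitably labeled samples reproduce the $n_2=\infty$ estimate exactly, for every covariance, attack norm and attack radius. This constant is sharp. In the isotropic model, we obtain the exact optimal adversarial risk over all labeling rules at every ratio of sample sizes to dimension. The lower bound also shows that generated inputs can reach a risk which no relabeling or reweighting of the original sample can reach.

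## 1 Introduction

Many of the most robust models are trained in two stages. A clean model assigns pseudo-labels to extra real or generated inputs, and a second model is adversarially trained on them (Carmon et al., 2019; Gowal et al., 2021). Each extra input has to be attacked during training, so the number of inputs drives the cost.

Xing (2023) studies this procedure in linear regression when the dimension $d$ is proportional to the number $n_1$ of labeled samples. That paper derives the limiting risk for a ridge teacher and $n_2=\infty$ generated samples. It also observes that the teacher with the best clean risk need not produce the best student.

If accurate pseudo-labels are not the best ones, it is natural to optimize over the labels themselves. For least squares this is easy, since every model in the span of the inputs is the solution for some labels. Adversarial training behaves differently. We show that the models it can output are determined by the *convex hull* of the inputs, and this limits every possible first stage.

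The paper makes three contributions.

- We find the number of Gaussian inputs needed before some labeling makes adversarial training output a given model. For the $n_2=\infty$ estimate, the worst case over covariances, norms and radii is $(\Lambda^*+o(1))d$, with $\Lambda^*\approx2.594$ (Section 3.1).
- In the model of Xing (2023), we prove a lower bound on the adversarial risk of every labeling rule and give a rule that attains it. This reveals a benefit of generated inputs that is absent from clean training (Section 3.2).
- We construct a nonlinear teacher that labels each input separately and reproduces the $n_2=\infty$ estimate from $O(d)$ samples. The original pseudo-labels almost surely fail to do so at every finite $n_2$ (Section 3.3).

### 1.1 Related Works

**Adversarial Training.** Javanmard et al. (2020) give exact asymptotics for $\mathcal L_2$ adversarial training when the labels are linear with Gaussian noise. Xing et al. (2021) describe the population solution and give minimax rates with unlabeled data. Scetbon and Dohmatob (2023) bound the risk of a two-stage plug-in estimate, and Xing et al. (2022) study generated data when $n_1\gg d$. None of these works optimizes over labeling rules. Ribeiro et al. (2023) use subgradients to decide, for fixed labels, when the solution is zero or a minimum-norm interpolator. Lemma 1 uses a similar calculation with the labels as unknowns.

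**Machine Teaching.** Solving a learner's optimality conditions for its training data is an idea from machine teaching (Liu and Zhu, 2016), also used in data poisoning (Lu et al., 2023). Those works may design the inputs. Here the inputs are random and only the labels are free, as in label distillation (Bohdal et al., 2020).

**Random Convex Geometry.** Gluskin (1989) and Hayakawa et al. (2023) give bounds, with non-sharp constants, on what a random convex hull contains. Kabluchko and Zaporozhets (2020) give exact formulas for a Gaussian polytope to contain a point. We need the threshold for a symmetric Gaussian polytope to meet an arbitrary convex set. The proof applies Gordon's (1988) inequality to both sides of a convex feasibility problem, a method due to Stojnic (2013) and Thrampoulidis et al. (2015). The resulting formula extends the Gaussian width thresholds of Chandrasekaran et al. (2012) and Amelunxen et al. (2014).

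## 2 Model Setup

**Data generation model.** Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $Y=X^\top\theta_0+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. The attack has radius $\epsilon>0$ in some norm, whose dual norm we denote by $N$. We write $\|\cdot\|$ for the Euclidean norm and assume $d\ge2$. The *isotropic model* of Xing (2023) has $\Sigma=I_d$ and $N=\|\cdot\|$.

**Two-stage adversarial training.** We are given $n_1$ labeled samples. We also have independent generated inputs $x_1,\dots,x_{n_2}\sim\mathcal N(0,\Sigma)$, which form the rows of $\mathbf X$. A *labeling rule* is any measurable, possibly randomized, map from the labeled samples and $\mathbf X$ to $\widehat y\in\mathbb R^{n_2}$. The second stage returns a minimizer $\widetilde\theta$ of

$$
L(\theta)=\frac1{n_2}\sum_{i=1}^{n_2}\big(|\widehat y_i-x_i^\top\theta|+\epsilon N(\theta)\big)^2, \tag{2.1}
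$$

which is the average squared loss under the worst attack. Ties are broken using the same information.

**Expected adversarial risk.** With $c_0=\sqrt{2/\pi}$, define

$$
R_\epsilon(\theta,\beta)=q^2+2c_0bq+b^2,\qquad q=\sqrt{\|\theta-\beta\|_\Sigma^2+\sigma^2},\quad b=\epsilon N(\theta).
$$

The adversarial risk of $\theta$ is $R_\epsilon(\theta,\theta_0)$. Xing (2023) uses the labels $x_i^\top\beta+\varepsilon_i$, where $\beta=\widehat\theta_0(\lambda)$ is the ridge estimate. When $n_2=\infty$, the second stage then minimizes $R_\epsilon(\cdot,\beta)$. We call this minimizer $\theta_\infty$, and we allow any teacher $\beta$ that is independent of $\mathbf X$.

**Remark 1.** Our lower bounds hold for every first stage, with the second stage fixed as adversarial training at radius $\epsilon$. They do not apply to a learner that skips this stage. The matching constructions first compute a target model and then encode it in the labels. Their role is to show that the lower bounds are exact.

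## 3 Analyzing the Two-Stage Framework over All Labeling Rules

Section 3.1 identifies the possible outputs of the second stage, Section 3.2 gives the optimal risk, and Section 3.3 treats teachers that label one input at a time. All proofs are in the appendix.

### 3.1 Phase Transition Result

Let $K=\{\mathbf X^\top w:\|w\|_1\le1\}$ be the convex hull of $\pm x_1,\dots,\pm x_{n_2}$.

**Lemma 1.** *Fix any inputs and any $\theta\ne0$, and put $b=\epsilon N(\theta)$.*

*(a) If $K\cap\epsilon\,\partial N(\theta)=\emptyset$, then no labels make $\theta$ a minimizer of (2.1). This remains true with nonnegative sample weights that are not all zero, with any strictly increasing loss in place of the square, and with any added penalty that is nondecreasing in $N(\theta)$.*

*(b) Suppose $\mathbf X^\top w\in\epsilon\,\partial N(\theta)$ and $\|w\|_1<1$. Choose $\tau>0$ with $\sum_i\max(|w_i|,\tau)=1$, and set*

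$$
\widehat y_i=x_i^\top\theta+b\,\operatorname{sign}(w_i)\big(|w_i|/\tau-1\big)_+ . \tag{3.1}
$$

*Then $\theta$ minimizes (2.1). If $\theta+v$ is also a minimizer, then $\mathbf Xv=0$ and $N$ is constant on the segment $[\theta,\theta+v]$.*

We therefore need to know when $K$ meets a given convex set. For $g\sim\mathcal N(0,1)$, let

$$
B(t)=\mathbb E(|g|-t)_+^2 .
$$

For a compact convex set $P\subset\mathbb R^d$ with $0\notin P$, define

$$
s_P(v)=\min_{p\in P}p^\top v,\qquad \kappa=\min_{p\in P}\|p\|=\max_{\|v\|\le1}s_P(v),\qquad V_t=\{v:\|v\|\le1,\ s_P(v)\ge t\}.
$$

With $G\sim\mathcal N(0,I_d)$, put

$$
W(t)=\mathbb E\max_{v\in V_t}G^\top v,\qquad n^*=\sup_{0\le t\le\kappa}\frac{W(t)^2}{B(t)}. \tag{3.2}
$$

For a model $\theta\neq0$, these quantities always refer to $P_\theta=\epsilon\,\Sigma^{-1/2}\partial N(\theta)$.

**Theorem 1 (Phase Transition over All Labels).** *Fix $\theta\ne0$ and $\eta>0$.*

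*(a) If $\sqrt{n_2}\ge\sqrt{n^*}+(2\eta+2)/\sqrt{B(\kappa)}$, then with probability at least $1-4\lceil\kappa\sqrt{n_2}\rceil e^{-\eta^2/2}$, labels of the form (3.1) make $\theta$ the unique minimizer of (2.1).*

*(b) If $\sqrt{n_2}\le\sqrt{n^*}-2\eta/\sqrt{B(\kappa)}$, then with probability at least $1-2e^{-\eta^2}$, no labels make $\theta$ a minimizer.*

For a general model, $n^*/d$ can be arbitrarily large. For $\theta_\infty$ it is bounded by a universal constant. Define the continuous nondecreasing function

$$
\Lambda(\kappa)=\max_{0\le x\le1}\frac{1-x^2}{B(\kappa x)},\qquad\text{and}\qquad \Lambda^*=\Lambda\big(\sqrt{\pi/2}\big)\approx2.594 .
$$

**Theorem 2 (Sharp Number of Generated Samples).** *Suppose $\theta=\theta_\infty\neq0$. Then $\kappa<\sqrt{\pi/2}$, and*

$$
\sqrt{n^*}\le\sqrt{\Lambda(\kappa)d}+7,\qquad W(0)^2\le n^*\le12\,W(0)^2 .
$$

*If $N$ is differentiable at $\theta_\infty$, then also $\sqrt{n^*}\ge\sqrt{\Lambda(\kappa)d}-7$. Consequently, as $d\to\infty$ with $n_2/d\to c$:*

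*(a) If $c>\Lambda^*$, then with probability tending to 1 some labels make $\theta_\infty$ the unique minimizer of (2.1). This holds uniformly in $\Sigma,N,\epsilon,\sigma$ and $\beta$.*

*(b) If $c<\Lambda^*$, there is an instance of the isotropic model with a ridge teacher in which, with probability tending to 1, no labels make $\theta_\infty$ a minimizer.*

If $\theta_\infty=0$, zero labels reproduce it. Hence the $n_2=\infty$ limits in Theorem 1 of Xing (2023) are always attained with $2.6\,d$ generated samples. In the isotropic model $\kappa=\epsilon$, and Table 1 lists the thresholds.

| $\epsilon$ | 0.3 | 0.5 | 0.7 | 1 | $\uparrow\sqrt{\pi/2}$ |
|---|---|---|---|---|---|
| $\Lambda(\epsilon)$ | 1.06 | 1.17 | 1.36 | 1.85 | 2.594 |

*Table 1: Critical value of $n_2/d$ in the isotropic model.*

**Remark 2.** $W(0)^2$ is the usual threshold for recovering $\theta$ from noiseless measurements by minimizing $N$ (Chandrasekaran et al., 2012; Amelunxen et al., 2014). For example, take $\Sigma=I_d$ and an $\mathcal L_\infty$ attack. If $\theta_\infty$ has $k$ nonzero entries, Theorem 2 gives $n^*=O(k\log(ed/k))$.

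### 3.2 Better Labels May Not Replace More Inputs

Below the threshold, we ask how close the second stage can get. We work in the isotropic model with $\theta_0\sim\mathcal N(0,r^2I_d/d)$, as in the main simulations of Xing (2023). Let $d/n_1\to\gamma_1$ and $d/n_2\to\gamma_2$, both in $(0,\infty)$.

The answer involves three quantities. The first is the best risk of a model whose correlation with $\theta_0$ is $\rho$:

$$
\mathcal R(\rho)=\min_{\nu\ge0}\big\{q^2+2c_0\epsilon\nu q+\epsilon^2\nu^2\big\},\qquad q=\sqrt{\sigma^2+r^2+\nu^2-2\rho r\nu}.
$$

The second is the correlation achieved by optimally tuned ridge regression. With $\lambda_*=\sigma^2\gamma_1/r^2$, it is

$$
\rho_1=\sqrt{1-\lambda_*m_{\gamma_1}(-\lambda_*)},\qquad m_\gamma(-\lambda)=\frac{\sqrt{(1-\gamma+\lambda)^2+4\lambda\gamma}-(1-\gamma+\lambda)}{2\gamma\lambda}.
$$

The third is the angle lost in the second stage:

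$$
\phi_*(\gamma,\epsilon)=\max_{0\le t\le\epsilon}\Big\{\arccos\sqrt{\min\big(1,B(t)/\gamma\big)}-\arcsin(t/\epsilon)\Big\}\in[0,\pi/2).
$$

**Theorem 3 (Optimal Risk of Two-Stage Adversarial Training).** *Every sequence of labeling rules satisfies*

$$
R_\epsilon(\widetilde\theta,\theta_0)\ \ge\ \mathcal R\big(\rho_1\cos\phi_*(\gamma_2,\epsilon)\big)-o_P(1).
$$

*There is a rule whose risk converges in probability to this bound. It uses $r$ and $\sigma$, one ridge fit and one second-order cone program.*

The correlations of the two stages multiply. By its definition, $\phi_*(\gamma_2,\epsilon)=0$ exactly when $1/\gamma_2\ge\Lambda(\epsilon)$, and further generated samples bring no gain beyond that point.

The choice $t=0$ gives $\cos\phi_*\le\min(1,\gamma^{-1/2})$, which is the limit imposed by the span of the inputs. The convex hull can be strictly more restrictive. This restriction also applies to the original sample.

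**Corollary 1.** *Run adversarial training on the $n_1$ original inputs, with any labels, weights, loss and penalty allowed in Lemma 1(a). These may even depend on $\theta_0$. The risk is at least $\mathcal R(\cos\phi_*(\gamma_1,\epsilon))-o_P(1)$.*

*Suppose in addition that*

$$
1/\Lambda(\epsilon)<\gamma_1<1+c_0^2\epsilon^2\qquad\text{and}\qquad c_0\epsilon<\min(1,\gamma_1^{-1/2}).
$$

*Then, for all small $\sigma$, this bound strictly exceeds the risk $\mathcal R(\rho_1)$ attained with $2.6\,d$ generated samples. At $\gamma_1=1$, the ratio of the two risks tends to $1+5/(2\pi)\approx1.80$ as $\sigma\to0$ and then $\epsilon\to0$.*

The generated inputs carry no information here, because their distribution is known. They help by enlarging the convex hull. Clean training has no such gap, since ridge regression on the original sample is already Bayes optimal.

**Remark 3.** A generator with too little spread is costly. If it draws from $\mathcal N(0,T^2I_d)$, then $K$ is scaled by $T$, and Theorem 3 holds with $\phi_*(\gamma_2,\epsilon/T)$. The critical ratio becomes $\Lambda(\epsilon/T)$. For $\kappa\ge1$ we have $1/(\kappa B(\kappa-1))\le\Lambda(\kappa)\le1/B(\kappa)$, so this ratio is $\exp\{(1+o(1))\epsilon^2/(2T^2)\}$ as $T\to0$.

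### 3.3 Labeling One Input at a Time

The labels (3.1) depend on all the generated inputs. An ordinary teacher is a function of one input, and such a teacher suffices if the constant is enlarged.

Let $\theta_\infty\ne0$ and $b=\epsilon N(\theta_\infty)$. Let $p$ be the point of smallest norm in $P_{\theta_\infty}$, and put $g(x)=p^\top\Sigma^{-1/2}x/\kappa$. In the isotropic model, $g(x)=x^\top\theta_\infty/\|\theta_\infty\|$. With $\pi_0=\mathbb P(|g|>2)\approx0.0455$ and $\pi_1=\mathbb E|g|\mathbf 1\{|g|>2\}\approx0.1080$, define

$$
f(x)=x^\top\theta_\infty+Ab\,\operatorname{sign}(g(x))\,\mathbf 1\{|g(x)|>2\},\qquad A=\frac{(\kappa-\pi_1)_+}{\pi_1-\kappa\pi_0}.
$$

**Theorem 4.** *(a) There is an absolute constant $C$ such that, if $n_2\ge Cd$, the labels $\widehat y_i=f(x_i)$ make $\theta_\infty$ the unique minimizer of (2.1) with probability at least $1-2e^{-d}$.*

*(b) Let $N$ be differentiable at $\theta_\infty$. Use labels $x_i^\top\beta'+\xi_i$, with $\beta'$ fixed and independent noise $\xi_i\sim\mathcal N(0,\sigma'^2)$, $\sigma'\ge0$. Unless $(\beta',\sigma')=(\theta_\infty,0)$, the probability that $\theta_\infty$ minimizes (2.1) is zero for every $n_2$. In the remaining case it is at most $\exp\{-n_2(\kappa-c_0)_+^2/2\}$.*

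Thus, in the isotropic model with $\epsilon>c_0$, every linear teacher with Gaussian or zero noise fails. A teacher that departs from linearity on fewer than 5% of the inputs succeeds.

## 4 Conclusion and Future Directions

The convex hull of the inputs determines what linear adversarial training can output. For Gaussian inputs, this gives the exact number of generated samples that can replace infinitely many. In the isotropic model it also gives the best possible risk below that number.

Two questions remain. We have not found the best constant in Theorem 4(a), for which Theorem 2 gives only the lower bound $\Lambda^*$. Also, Lemma 1 holds for arbitrary inputs, but our sharp thresholds require a Gaussian generator.

## A Proofs

Write $Z=\mathbf X\Sigma^{-1/2}$, with standard Gaussian rows $z_i$. Let $N'(\theta;v)=\max_{p\in\partial N(\theta)}p^\top v$ be the directional derivative. We use two known facts.

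*Gordon's inequality* (in the form of Thrampoulidis et al., 2015). Let $U,U'$ be compact and $\psi$ continuous. Let the matrix $M$ and the vectors $g_1,g_2$ have independent standard Gaussian entries. Then

$$
\mathbb P\Big(\min_{u\in U}\max_{u'\in U'}\{u'^\top Mu+\psi(u,u')\}\le0\Big)\le2\,\mathbb P\Big(\min_{u\in U}\max_{u'\in U'}\{\|u\|g_1^\top u'+\|u'\|g_2^\top u+\psi(u,u')\}\le0\Big).
$$

We call the min–max on the right the auxiliary value.

*Gaussian concentration.* A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $\eta$ with probability at most $e^{-\eta^2/2}$.

### A.1 Lemma 1

(a) Strict separation gives $v$ with

$$
\|\mathbf Xv\|_\infty<\min_{p\in\epsilon\partial N(\theta)}p^\top v=-\epsilon N'(\theta;-v).
$$

Move from $\theta$ in the direction $-v$. Whatever the labels are, each term $|\widehat y_i-x_i^\top\theta|+\epsilon N(\theta)$ has derivative at most $|x_i^\top v|+\epsilon N'(\theta;-v)<0$. The norm $N$ decreases as well. A small step therefore strictly lowers each of the objectives in the statement.

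(b) The number $\tau$ exists by continuity. Put $p=\mathbf X^\top w$, $\delta_i=\widehat y_i-x_i^\top\theta$ and $\ell_i=|\delta_i|+b$. Then $\ell_i=(b/\tau)\max(|w_i|,\tau)$, and $\zeta_i=w_i/\max(|w_i|,\tau)$ is a subgradient of $|\cdot|$ at $\delta_i$. Hence

$$
\partial L(\theta)\ni\frac2{n_2}\sum_i\ell_i(p-\zeta_ix_i)=\frac{2b}{n_2\tau}(p-\mathbf X^\top w)=0 .
$$

Since $L$ is convex, $\theta$ is a minimizer.

Let $\theta+v$ be another minimizer, and view the $\ell_i$ as functions on the segment. The convex functions $\ell_i^2$ have a constant sum, so each is affine. A nonnegative convex function whose square is affine is constant, so each $\ell_i$ is constant. With $c=\epsilon N'(\theta;v)$, the right derivative of each $|\delta_i|$ is therefore $-c$. This forces $|x_i^\top v|=|c|$ for all $i$.

Because $\|w\|_1<1$, some $i$ has $|w_i|<\tau$, and so $\delta_i=0$ at $\theta$. For this $i$ the right derivative of $|\delta_i|$ is nonnegative, which gives $c\le0$. Also

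$$
c\ge p^\top v=w^\top\mathbf Xv\ge-\|w\|_1|c| .
$$

Thus $c=0$ and $\mathbf Xv=0$. As $\ell_i$ and $\delta_i$ are both constant on the segment, so is $N$. ∎

### A.2 Theorem 1

**Lemma 2.** *Let $P$ be compact and convex with $0\notin P$. Let $Z$ be an $n\times d$ standard Gaussian matrix.*

*(a) If $\sqrt n\ge\sqrt{n^*}+(2\eta+2)/\sqrt{B(\kappa)}$, then with probability at least $1-4\lceil\kappa\sqrt n\rceil e^{-\eta^2/2}$,*

$$
\|Zv\|_\infty>s_P(v)\quad\text{for all }v\ne0. \tag{A.1}
$$

*On this event, $Z^\top w\in P$ for some $w$ with $\|w\|_1<1$.*

*(b) If $\sqrt n\le\sqrt{n^*}-2\eta/\sqrt{B(\kappa)}$, then with probability at least $1-2e^{-\eta^2}$, no $w$ with $\|w\|_1\le1$ has $Z^\top w\in P$.*

*Proof.* Let $h\sim\mathcal N(0,I_n)$ be independent of $G$, and put $H(t)=\|(|h|-t)_+\|$. This is 1-Lipschitz in $h$, and $\mathbb EH(t)^2=nB(t)$. Therefore

$$
\sqrt{nB(t)}-1\le\mathbb EH(t)\le\sqrt{nB(t)}.
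$$

Also, $W\ge0$, and $\sqrt B$ is decreasing and 1-Lipschitz.

(a) Consider

$$
\Phi=\min_{v\in V_0,\ \|v\|=1}\ \max_{\|a\|=1}\ \{a^\top Zv-s_P(v)\|a\|_1\}.
$$

If $\Phi>0$, Hölder's inequality gives (A.1) whenever $s_P(v)\ge0$. For other $v$, (A.1) is trivial.

Let $J=\lceil\kappa\sqrt n\rceil$ and $t_j=j\kappa/J$. With probability at least $1-2Je^{-\eta^2/2}$, every $j<J$ satisfies

$$
\max_{v\in V_{t_j}}(-G^\top v)<W(t_j)+\eta,\qquad H(t_{j+1})>\sqrt{nB(t_{j+1})}-1-\eta .
$$

On this event, the mesh size and the assumption on $n$ give

$$
H(t_{j+1})>\sqrt{nB(t_j)}-2-\eta\ge\sqrt{n^*B(t_j)}+\eta\ge W(t_j)+\eta .
$$

For a unit vector $v$ with $s_P(v)\in[t_j,t_{j+1}]$, choose $a_i=\operatorname{sign}(h_i)(|h_i|-t_{j+1})_+/H(t_{j+1})$. Then

$$
G^\top v+h^\top a-s_P(v)\|a\|_1\ge H(t_{j+1})-W(t_j)-\eta>0 .
$$

So the auxiliary value is positive on this event, and Gordon's inequality gives the stated probability.

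By compactness, (A.1) implies that for some $c\in(0,1)$ we have $c\|Zv\|_\infty\ge s_P(v)$ for all $v$. No hyperplane then strictly separates $\{Z^\top w:\|w\|_1\le c\}$ from $P$. These compact convex sets must therefore meet.

(b) For $0<t\le\kappa$, consider

$$
\Phi_t=\min_{\|a\|=1}\max_{v\in V_t}\{a^\top Zv+t\|a\|_1\}.
$$

If $\Phi_t>0$, then for some $t'\in[0,t)$ the compact convex set $ZV_t+[-t',t']^n$ has a nonnegative support function, and so contains 0. Hence some $v\in V_t$ satisfies $\|Zv\|_\infty<t\le s_P(v)$. This vector strictly separates the hull from $P$.

For $\|v\|\le1$ and $\|a\|=1$ we have $\|v\|h^\top a+t\|a\|_1\ge-H(t)$. The auxiliary value is thus at least $\max_{v\in V_t}G^\top v-H(t)$. This function of $(G,h)$ is $\sqrt2$-Lipschitz, with mean at least $D_t=W(t)-\sqrt{nB(t)}$. So the hull meets $P$ with probability at most $2\exp\{-(D_t)_+^2/4\}$.

It remains to optimize $t$. For $v_\kappa\in V_\kappa$, concavity of $s_P$ gives $V_t\supset(1-t/\kappa)V_0+(t/\kappa)v_\kappa$. Hence $W(t)\ge(1-t/\kappa)W(0)$, and omitting $t=0$ does not change the supremum in (3.2). It follows that

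$$
\sup_{0<t\le\kappa}D_t\ge\sqrt{B(\kappa)}\,(\sqrt{n^*}-\sqrt n)\ge2\eta .\qquad∎
$$

*Proof of Theorem 1.* Apply Lemma 2 to $P_\theta$, and then apply Lemma 1. Only uniqueness needs comment. If $\theta+v$ is another minimizer, Lemma 1(b) shows that $v'=-\Sigma^{1/2}v$ satisfies $Zv'=0$ and $s_{P_\theta}(v')=-\epsilon N'(\theta;v)=0$. By (A.1), $v=0$. ∎

### A.3 Theorem 2

We first evaluate $n^*$ for a spherical cap. The case $\phi=0$ is a single point.

**Lemma 3.** *Let $e$ be a unit vector, $\omega>0$ and $\phi\in[0,\pi/2)$. For $P=\{p:\|p\|\le\omega,\ e^\top p\ge\omega\cos\phi\}$, we have $\kappa=\omega\cos\phi$ and*

$$
\left|\sqrt{n^*}-\sqrt d\max_{0\le t\le\kappa}\frac{\cos(\phi+\arcsin(t/\omega))}{\sqrt{B(t)}}\right|\le\frac2{\sqrt{B(\kappa)}} .
$$

*Proof.* If $v$ makes angle $\alpha$ with $e$, then $s_P(v)=\omega\|v\|\cos(\min(\alpha+\phi,\pi))$. Nonzero vectors in $V_t$ therefore have $\alpha\le\arccos(t/\omega)-\phi$. Every unit vector at exactly this angle belongs to $V_t$. So the largest norm of a component orthogonal to $e$ is $\chi=\cos(\phi+\arcsin(t/\omega))$.

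Let $G_\perp$ be the component of $G$ orthogonal to $e$. Aligning the orthogonal component of $v$ with $G_\perp$ gives

$$
W(t)\ge\chi\,\mathbb E\|G_\perp\|\ge\chi\sqrt d-2.
$$

Conversely, $W(t)\le\mathbb E|e^\top G|+\chi\,\mathbb E\|G_\perp\|\le1+\chi\sqrt d$. Substitute these bounds in (3.2). ∎

*Proof of Theorem 2.* At $\theta_\infty$, every directional derivative of $R_\epsilon(\cdot,\beta)$ is nonnegative. That is,

$$
-\epsilon N'(\theta_\infty;v)\le\frac{q+c_0b}{b+c_0q}\cdot\frac{(\theta_\infty-\beta)^\top\Sigma v}{q}\qquad\text{for all }v .
$$

The first factor is at most $1/c_0$, and $\|\theta_\infty-\beta\|_\Sigma<q$. Maximizing over $\|v\|_\Sigma\le1$ gives $\kappa<1/c_0=\sqrt{\pi/2}$.

From $B(t)=(1+t^2)\mathbb P(|g|>t)-c_0te^{-t^2/2}$ we obtain $B(\kappa)\ge B(\sqrt{\pi/2})=0.0841\ldots>1/12$. Since $W$ is nonincreasing and $B(0)=1$, this proves $W(0)^2\le n^*\le12W(0)^2$.

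Replacing $P_{\theta_\infty}$ by its point of smallest norm preserves $\kappa$ and can only enlarge each $V_t$. It changes nothing when $N$ is differentiable at $\theta_\infty$. Lemma 3 with $\phi=0$ and $\omega=\kappa$ now gives both comparisons with $\sqrt{\Lambda(\kappa)d}$, because $2\sqrt{12}<7$.

For (a), use $\Lambda(\kappa)\le\Lambda^*$ and apply Theorem 1(a) with $\eta=n_2^{1/4}$.

For (b), choose $\epsilon<1/c_0$ with $\Lambda(\epsilon)>c$. Differentiating $R_\epsilon(\cdot,\beta)$ at 0 along $\beta$ shows that $\theta_\infty\ne0$ whenever $\|\beta\|>c_0\epsilon\sqrt{\|\beta\|^2+\sigma^2}$. For a ridge teacher with fixed $\lambda>0$ and $d/n_1\to\gamma_1$, the limit of $\|\beta\|^2$ is at least a positive constant times $\|\theta_0\|^2$ (Xing, 2023, Theorem 1). The condition therefore holds with probability tending to 1 when $\|\theta_0\|/\sigma$ is a large constant. Then $\kappa=\epsilon$, and Theorem 1(b) applies conditionally on $\beta$. ∎

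The maximum defining $\Lambda^*$ is attained near $\kappa x=0.87$. The tangent to the convex function $B$ at that point gives $B(t)\ge0.5688-0.4243\,t>(1-2t^2/\pi)/2.6$ for $t\ge0$. Hence $\Lambda^*<2.6$.

### A.4 Theorem 3 and Corollary 1

**Lemma 4.** *Let $K$ be the symmetric convex hull of $n$ standard Gaussian vectors, with $d/n\to\gamma\in(0,\infty)$. For a unit vector $e$ independent of $K$,*

$$
\max\{e^\top p:\ p\in K,\ \|p\|\le\epsilon\}\xrightarrow{P}\epsilon\cos\phi_*(\gamma,\epsilon).
$$

*Proof.* For $\phi\in[0,\pi/2)$, the maximum is at least $\epsilon\cos\phi$ exactly when $K$ meets the cap of Lemma 3 with $\omega=\epsilon$. For this cap,

$$
\frac{n^*}{n}\to\max_{0\le t\le\epsilon\cos\phi}\frac{\cos^2(\phi+\arcsin(t/\epsilon))}{B(t)/\gamma}.
$$

Suppose $\phi>\phi_*$. Then every $t$ in this range satisfies

$$
\arccos\sqrt{\min(1,B(t)/\gamma)}<\phi+\arcsin(t/\epsilon)\le\pi/2,
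$$

so the limit is less than 1.

Suppose $\phi<\phi_*$. Then some $t\in[0,\epsilon]$ satisfies

$$
0\le\phi+\arcsin(t/\epsilon)<\arccos\sqrt{\min(1,B(t)/\gamma)}.
$$

This $t$ has $B(t)<\gamma$ and $t<\epsilon\cos\phi$, so the limit exceeds 1.

Lemma 2 with $\eta=n^{1/4}$ shows that $K$ meets the cap with probability tending to 1 in the first case and to 0 in the second. ∎

*Proof of Theorem 3.* Let $S$ be the sample second-moment matrix of the labeled inputs, and put $\lambda=\sigma^2d/(n_1r^2)$. Given everything available to the labeling rule,

$$
\theta_0\sim\mathcal N(\mu,\Gamma),\qquad\mu=\widehat\theta_0(\lambda),\qquad\Gamma=\frac{\sigma^2}{n_1}(S+\lambda I_d)^{-1}\preceq\frac{r^2}dI_d .
$$

Hence any vector $u$ computed from this information, with $\|u\|\le1$, satisfies

$$
u^\top\theta_0=u^\top\mu+o_P(1). \tag{A.2}
$$

Similarly, $\mu^\top(\theta_0-\mu)$ and $\|\theta_0-\mu\|^2-\operatorname{tr}\Gamma$ have second moments of order $1/d$. The Marchenko–Pastur law gives $\operatorname{tr}\Gamma\to r^2\lambda_*m_{\gamma_1}(-\lambda_*)$. Since $\|\theta_0\|\to r$, it follows that $\|\mu\|\to r\rho_1$ in probability.

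The function $\mathcal R$ is nonincreasing in $\rho\in[-1,1]$. It is jointly continuous in $(\rho,r,\sigma)$, including at $\sigma=0$, because the minimum can be restricted to $\epsilon\nu\le\sqrt{\sigma^2+r^2}$. Write $\phi_*=\phi_*(\gamma_2,\epsilon)$.

*Lower bound.* If $\widetilde\theta=0$, the risk is $\sigma^2+r^2+o_P(1)$, and $\sigma^2+r^2$ is at least every value of $\mathcal R$. Otherwise let $u=\widetilde\theta/\|\widetilde\theta\|$. Lemma 1(a) forces $\epsilon u\in K$. As $\mu$ is independent of $K$, Lemma 4 with $e=\mu/\|\mu\|$ and (A.2) give

$$
u^\top\theta_0/\|\theta_0\|\le\rho_1\cos\phi_*+o_P(1).
$$

Monotonicity and continuity of $\mathcal R$ complete the bound.

*Attainment.* Let $w$ solve

$$
\max\ \mu^\top\mathbf X^\top w\quad\text{subject to}\quad\|w\|_1\le1-1/n_2,\quad\|\mathbf X^\top w\|\le\epsilon ,
$$

and put $u=\mathbf X^\top w/\epsilon$. Every point feasible in Lemma 4 becomes feasible here after scaling by $1-1/n_2$. Thus $u^\top\mu\to r\rho_1\cos\phi_*$ in probability.

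If the second constraint were slack, convexity would make $w$ optimal without it. The value would then be $(1-1/n_2)\max_i|x_i^\top\mu|$. This exceeds $\epsilon\|\mu\|$ with probability tending to 1, contradicting the constraint. So $\|u\|=1$ with probability tending to 1.

Let $\nu$ attain the minimum in $\mathcal R(\rho_1\cos\phi_*)$. If $\nu=0$ or $\|u\|\neq1$, use zero labels. Otherwise use (3.1) with $\theta=\nu u$. The Euclidean norm is not constant on any nondegenerate segment, so Lemma 1(b) makes $\nu u$ the unique minimizer. By (A.2), the risk converges to the stated value. ∎

*Proof of Corollary 1.* The original inputs are independent of $\theta_0$. Lemma 1(a) and Lemma 4 with $e=\theta_0/\|\theta_0\|$ give the first claim.

Put $\rho_0=\min(1,\gamma_1^{-1/2})$. We check that $\cos\phi_*(\gamma_1,\epsilon)<\rho_0$. If $\gamma_1\le1$, this follows from $\gamma_1\Lambda(\epsilon)>1$. If $\gamma_1>1$, the function maximized in the definition of $\phi_*$ equals $\arccos\rho_0$ at $t=0$. Since $B'(0)=-2c_0$, its derivative there is $c_0/\sqrt{\gamma_1-1}-1/\epsilon>0$.

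As $\sigma\to0$ we have $\rho_1\to\rho_0$. At $\sigma=0$, the objective defining $\mathcal R(\rho_0)$ has derivative $2r(c_0\epsilon-\rho_0)<0$ at $\nu=0$, so $\mathcal R(\rho_0)<r^2$. The objective equals $r^2$ at $\nu=0$ and is strictly decreasing in $\rho$ for each $\nu>0$. Hence $\mathcal R(\rho)>\mathcal R(\rho_0)$ for every $\rho<\rho_0$. By continuity, the strict gap persists for small $\sigma$. Also $\Lambda(\epsilon)\le\Lambda^*<2.6$, so Theorem 3 attains $\mathcal R(\rho_1)$ with $2.6\,d$ samples.

Finally take $\gamma_1=1$ and $\sigma=0$, and rescale so that $r=1$. As $\epsilon\to0$, uniformly in $x\in(0,1]$,

$$
\arccos\sqrt{B(\epsilon x)}=(1+o(1))\sqrt{2c_0\epsilon x}.
$$

Use $\arcsin x\ge x$ for an upper bound and $x=c_0\epsilon/2$ for a lower bound. This gives $\phi_*(1,\epsilon)=(1+o(1))c_0\epsilon/2$.

For $\rho=\cos\phi$ with $\phi=O(\epsilon)$, we have $q^2=(\nu-\cos\phi)^2+\sin^2\phi$. Taking $\nu=\cos\phi$ shows that $\mathcal R=O(\epsilon^2)$, so the minimizer has $\nu=1+O(\epsilon)$. Since $q\ge\sin\phi$, we get

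$$
\mathcal R(\cos\phi)=(1+o(1))(\phi^2+2c_0\epsilon\phi+\epsilon^2).
$$

The ratio of the values at $\phi=\phi_*(1,\epsilon)$ and $\phi=0$ tends to $1+5c_0^2/4=1+5/(2\pi)$. ∎

### A.5 Theorem 4

(a) Since $\kappa<\sqrt{\pi/2}$, we have $0\le A<23$. Put $e=p/\kappa$ and $g=e^\top z$. We have $\epsilon N'(\theta_\infty;\Sigma^{-1/2}v)\ge p^\top v$. So the derivative of $L/(2b)$ at $\theta_\infty$ along $\Sigma^{-1/2}v$ is at least $n_2^{-1}\sum_iF_v(z_i)$, with $F_v$ as follows.

If $A=0$, then $F_v(z)=|z^\top v|+p^\top v$. For unit $v$, this gives $\mathbb EF_v\ge c_0-\pi_1>1/2$.

If $A>0$, then

$$
F_v(z)=\mathbf 1\{|g|\le2\}\big(|z^\top v|+p^\top v\big)+(1+A)\mathbf 1\{|g|>2\}\big(p^\top v-\operatorname{sign}(g)z^\top v\big).
$$

The terms linear in $v$ have expectation $[\kappa(1+A\pi_0)-(1+A)\pi_1]\,e^\top v$, which vanishes by the choice of $A$. For unit $v$, Cauchy–Schwarz then gives $\mathbb EF_v\ge c_0-\sqrt{\pi_0}>1/2$.

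In both cases, $F_0=0$ and

$$
|F_v(z)-F_{v'}(z)|\le24\big(|z^\top(v-v')|+2\|v-v'\|\big).
$$

The process $Q_v=n_2^{-1}\sum_i(F_v(z_i)-\mathbb EF_v)$ therefore satisfies $\|Q_v-Q_{v'}\|_{\psi_2}\le C_1\|v-v'\|/\sqrt{n_2}$. For such a process on the unit ball, Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives

$$
\sup_{\|v\|\le1}|Q_v|\le C_2(\sqrt d+\eta)/\sqrt{n_2}
$$

with probability at least $1-2e^{-\eta^2}$, where $C_1$ and $C_2$ are absolute constants.

Take $\eta=\sqrt d$ and $n_2\ge16C_2^2d$. The derivative of $L$ at $\theta_\infty$ is then positive in every nonzero direction. By convexity, $\theta_\infty$ is the unique minimizer.

(b) Suppose $(\beta',\sigma')\ne(\theta_\infty,0)$. All residuals $\delta_i=\widehat y_i-x_i^\top\theta_\infty$ are almost surely nonzero. With $\ell_i=|\delta_i|+b$, optimality of $\theta_\infty$ requires

$$
\sum_i\ell_i\operatorname{sign}(\delta_i)z_i=p\sum_i\ell_i .
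$$

Take the inner product with a unit vector $v$ orthogonal to $\Sigma^{1/2}(\beta'-\theta_\infty)$. The variables $z_i^\top v$ are independent of the residuals. Given the residuals, the left side is a nondegenerate Gaussian and the right side is constant. The equation thus has probability zero.

In the remaining case all residuals vanish. The derivative of $L/(2b)$ along $-\Sigma^{-1/2}e$ equals $n_2^{-1}\sum_i|z_i^\top e|-\kappa$. This has mean $c_0-\kappa$ and is $n_2^{-1/2}$-Lipschitz in the Gaussian inputs. It is therefore nonnegative with probability at most $\exp\{-n_2(\kappa-c_0)_+^2/2\}$. ∎
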